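# On the Speed of Lagrange Multipliers: Symmetry and a Sharp Threshold for Primal-Dual Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the multiplier must move for gradient descent-ascent on an augmented Lagrangian to solve a nonconvex constrained problem. At a nondegenerate minimizer, any speed works once the penalty is large. We show that this fails when the multiplier varies along the solution set, and we find the exact threshold. Each KKT point has an explicit critical ratio $\gamma_*$ of dual to primal step size. Below it, the point is linearly unstable for every penalty, even with momentum, optimism or PID updates. If the ratio exceeds $\gamma_*$ at all KKT points, a fixed large penalty gives global convergence without any second-order assumption. For the rank-$r$ generalized eigenvalue (GEV) problem, rotational symmetry makes $\gamma_*$ positive at the optimum unless the top $r$ eigenvalues coincide. For principal component analysis it equals $(\lambda_1-\lambda_r)^2$. With a large penalty, almost every trajectory converges exponentially to a global optimum above this threshold, and almost none is asymptotically feasible below it. The same threshold governs the online GEV problem.

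## 1 Introduction

Many problems in statistics and signal processing have the form
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad x\in\Omega=\{x: g(x)=0\},\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$. When projecting onto $\Omega$ is expensive, or $g$ is known only through samples, one works with the augmented Lagrangian
$$\mathcal L_\rho(x,y)=f(x)+y^\top g(x)+\tfrac\rho2|g(x)|^2,\qquad \rho\ge0.$$
The basic method descends in $x$ and ascends in $y$ (Arrow et al., 1958; Platt and Barr, 1988). For small steps it follows the flow
$$\dot x=-\nabla_x\mathcal L_\rho(x,y),\qquad \dot y=\gamma\, g(x),\tag{2}$$
where $\gamma>0$ is the ratio of the dual step size to the primal one.

Chen et al. (2018) classify the equilibria of the Lagrangian as stable or unstable according to its curvature in $x$. Their main example is the GEV problem
$$\min_{X\in\mathbb R^{d\times r}}-\operatorname{tr}(X^\top AX)\quad\text{subject to}\quad X^\top BX=I_r,\tag{3}$$
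whose equilibria they describe through the symmetry $(X,Y)\mapsto(X\Psi,\Psi^\top Y\Psi)$, with $\Psi$ orthogonal.

This symmetry moves the multiplier as well as the primal variable. So $X$ can rotate at no cost, and the correct multiplier changes when it does. We ask: *how fast must the multiplier be in order to keep up?* The answer is a number $\gamma_*$, defined at every KKT point of (1), with two properties:

- *If $\gamma<\gamma_*$, the point is linearly unstable, whatever the penalty. Momentum, optimism and PID terms do not help.*
- *If $\gamma>\gamma_*$ at every KKT point and the penalty is large, trajectories approach the KKT set globally. For Morse–Bott problems and almost every start, only the local minimizers need to satisfy the inequality.*

We then compute $\gamma_*$ for (3) and obtain a dichotomy for every rank $r$. The matrix $A$ may be indefinite and need not commute with $B$. It turns out that, when $\lambda_1>\lambda_r$, the GEV Lagrangian has negative primal curvature at *every* equilibrium and for every penalty. Yet (2) finds a global optimum as soon as $\gamma>\gamma_*$ and $\rho$ is large. Finally, we show that the threshold is unchanged when only stochastic estimates of $A$ and $B$ are available.

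Local convergence of (2) under the second-order sufficient condition is classical (Bertsekas, 2016). It has recently been extended to optimistic and PID updates (Ramirez and Lacoste-Julien, 2025; Centorrino et al., 2026). That condition excludes continuous symmetries. Global results for nonconvex problems tie the dual step to a large penalty (Bolte et al., 2018; Hong et al., 2018) or add proximal smoothing (Zhang and Luo, 2020; Zhu et al., 2026), and they give sufficient conditions. We know of no earlier result that identifies the exact threshold of each instance of (1) and proves global convergence all the way down to it.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and a prime for the derivative of a map. We set $J=g'$ and let $\Pi$ be the orthogonal projector onto $\ker J$. "Null" and "almost every" refer to Lebesgue measure. In (3), the constraint and the multiplier take values in the symmetric $r\times r$ matrices.

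## 2 Critical Ratio of an Equilibrium

We work under a standard regularity condition.

**Assumption 1.** The functions $f$ and $g$ are $C^\infty$, and $\Omega\ne\emptyset$. For some $\delta_0>0$, the set $U=\{|g|\le\delta_0\}$ is compact and $J$ has rank $m$ on $U$.

The equilibria of (2) are the KKT pairs of (1). Each KKT point has a unique multiplier. We denote the set of KKT points by $Z$.

**Definition 1.** Let $(x,y)$ be an equilibrium, $H=\nabla_x^2\mathcal L_0(x,y)$ and $\mathcal H=\Pi H\Pi$.

- **(1)** The point $x$ is a ***strict saddle*** if $\mathcal H$ has a negative eigenvalue, and a ***second-order point*** otherwise.
- **(2)** A pair $(v,w)$ is a ***flat direction*** if $Hv+J^\top w=0$ and $Jv=0$.
- **(3)** The ***critical ratio*** is
$$\gamma_*(x)=\max\{|w|^2:\ (v,w)\text{ is a flat direction},\ |v|\le1\}.$$

Flat directions solve the linearized KKT equations. In particular, the velocity of any curve of equilibria is one. Thus $\sqrt{\gamma_*}$ measures how quickly the multiplier can change as $x$ moves through solutions. Under the second-order sufficient condition, $\gamma_*=0$.

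Write $H_\rho=H+\rho J^\top J$ for the primal Hessian of $\mathcal L_\rho$. A flat direction with $w\neq0$ satisfies $v^\top H_\rho v=0$ and $H_\rho v=-J^\top w\ne0$. Hence
$$\gamma_*(x)>0\quad\Longrightarrow\quad H_\rho\text{ has a negative eigenvalue for every }\rho.\tag{4}$$
This obstruction is known in matrix form (Anstreicher and Wright, 2000). We show that the *size* of $\gamma_*$ decides the dynamics.

### 2.1 Slow Multipliers

**Theorem 1.** Suppose Assumption 1 holds and $\rho\ge0$. If $x\in Z$ is a strict saddle or $\gamma<\gamma_*(x)$, then the Jacobian of (2) at this equilibrium has a positive eigenvalue. The initial points whose trajectories converge to equilibria of these two kinds form a null set.

The instability is not specific to plain gradient steps. Let $\mathsf q$ be the shift $k\mapsto k+1$, and consider a recursion
$$a_1(\mathsf q)\,x_k=-b_1(\mathsf q)\,\nabla_x\mathcal L_\rho(x_k,y_k),\qquad a_2(\mathsf q)\,y_k=b_2(\mathsf q)\,g(x_k).$$
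Here $a_i,b_i$ are real polynomials, and $b_1,a_2$ have no zeros in $(1,\infty)$. Put
$$\phi(s)=\frac{a_1(1+s)}{b_1(1+s)},\qquad \psi(s)=\frac{b_2(1+s)}{a_2(1+s)}.$$
We call the recursion a *linear scheme with ratio $\gamma$* if, for some $\eta>0$,
$$\phi(s)\sim\frac s\eta,\quad \psi(s)\sim\frac{\gamma\eta}s\quad(s\downarrow0);\qquad \phi(s)\to+\infty,\quad\psi(s)=O(1)\quad(s\to\infty).\tag{5}$$
The numbers $\eta$ and $\gamma\eta$ are the effective step sizes. For example, heavy-ball descent with step $\alpha$ and momentum $\beta$ has $\eta=\alpha/(1-\beta)$. The class also contains alternating updates, optimistic gradients and PID control of the multiplier.

**Theorem 2.** Suppose Assumption 1 holds and $\gamma<\gamma_*(x)$. For every $\rho\geq0$ and every linear scheme with ratio $\gamma$, the linearization at this equilibrium has an exponentially growing solution.

Both theorems are proved in Appendix A. A heuristic explains why the penalty drops out. Near a point of the solution set whose multiplier is $\hat y$, minimizing $\mathcal L_\rho$ across $\Omega$ leaves approximately $f-|\hat y-y|^2/(2\rho)$. Primal descent therefore moves $\hat y$ *away* from $y$, while dual ascent moves $y$ toward $\hat y$. Both speeds are proportional to $1/\rho$, so the outcome depends only on $\gamma$.

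### 2.2 Fast Multipliers

Let $\mathcal B$ be the open set of points from which the feasibility flow $\dot x=-J^\top g$ reaches $\{|g|<\delta_0\}$. We call (1) *Morse–Bott* if $Z$ is a finite disjoint union of compact connected submanifolds and $T_xZ=\{v\in\ker J:\mathcal Hv=0\}$ for all $x\in Z$. In that case the second-order points are the local minimizers.

**Theorem 3.** Suppose Assumption 1 holds. Fix $\gamma>0$ and a compact set $\mathcal C\subset\mathcal B\times\mathbb R^m$. There is $\rho_0$ such that the following hold for every $\rho\ge\rho_0$.

- **(a)** If $\gamma>\gamma_*(x)$ for all $x\in Z$, then every trajectory of (2) from $\mathcal C$ is bounded and approaches the set of equilibria.
- **(b)** If (1) is Morse–Bott and $\gamma>\gamma_*(x)$ at all second-order points, then almost every trajectory from $\mathcal C$ converges exponentially to a second-order point and its multiplier.

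The proof is in Appendix B. Part (a) allows an arbitrarily degenerate KKT set. Part (b) places no condition on the critical ratios of the saddles, which can be much larger. This is what makes the threshold exact in the next section.

## 3 Generalized Eigenvalue Problem

For problem (3), the flow (2) reads
$$\dot X=2AX-2BX\big(Y+\rho(X^\top BX-I_r)\big),\qquad \dot Y=\gamma(X^\top BX-I_r).\tag{6}$$

**Assumption 2.** The matrix $A$ is symmetric, $B\succ0$, and the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $B^{-1}A$ satisfy $\lambda_r>\lambda_{r+1}$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and choose $X_*$ with $AX_*=BX_*\Lambda$ and $X_*^\top BX_*=I_r$. The global optima and their multipliers form the orbit
$$\mathcal O=\{(X_*\Psi,\Psi^\top\Lambda\Psi):\Psi\in O(r)\}.$$
We write $\mu_{\min}$ and $\mu_{\max}$ for the extreme eigenvalues of $B$.

### 3.1 Invariant Group and Critical Ratio

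Let $(X,Y)$ be an equilibrium and let $\Theta$ be skew-symmetric. Differentiating the action of $\exp(t\Theta)$ shows that $(X\Theta,\,Y\Theta-\Theta Y)$ is a flat direction. This holds for any objective with $f(X\Psi)=f(X)$. Rotational symmetry therefore forces $\gamma_*>0$ unless $Y$ is a multiple of the identity. At the optimum of GEV there are no other flat directions.

**Theorem 4.** Under Assumption 2, problem (3) satisfies Assumption 1 and is Morse–Bott. The set $\mathcal B$ contains all matrices of rank $r$. Every equilibrium outside $\mathcal O$ is a strict saddle. On $\mathcal O$, the critical ratio is the constant
$$\gamma_*=\max_{\Theta=-\Theta^\top\neq0}\frac{|\Lambda\Theta-\Theta\Lambda|^2}{|X_*\Theta|^2},\tag{7}$$
with $\gamma_*=0$ if $r=1$. In particular,
$$\mu_{\min}(\lambda_1-\lambda_r)^2\le\gamma_*\le\mu_{\max}(\lambda_1-\lambda_r)^2 .$$

The proof is in Appendix C.1. For $B=I$ we get $\gamma_*=(\lambda_1-\lambda_r)^2$. The threshold is set by the spread of the wanted eigenvalues, and the eigengap does not appear in it.

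By (4), if $\lambda_1>\lambda_r$, no equilibrium has a positive semidefinite primal Hessian. For $\rho=0$ this is easy to check on $\mathcal O$. Let $\Delta$ have the first column of $X_*$ as its $r$-th column and zeros elsewhere. Then $\langle\Delta,H\Delta\rangle=2(\lambda_r-\lambda_1)<0$.

This qualifies the statement in Chen et al. (2018, Section 3.2) that the optimal equilibria are stable. Their Appendix A.2 substitutes $Y=X^\top AX$ into the gradient before differentiating. The resulting matrix is relevant to their algorithm, but it is not the Hessian at fixed $Y$ used in their definition. That Hessian is positive semidefinite on $\mathcal O$ exactly when $\lambda_1=\lambda_r$, in which case it acts as $2(\lambda_1B-A)$. Their convergence analysis concerns $r=1$ and is not affected.

### 3.2 Convergence vs. Persistent Infeasibility

**Theorem 5 (Dichotomy).** Suppose Assumption 2 holds. Fix $\gamma>0$ and a compact set $\mathcal C$ of pairs $(X,Y)$ with $\operatorname{rank}X=r$. There are $\rho_0$ and $C_0$ such that, for every $\rho\ge\rho_0$ and almost every initial point in $\mathcal C$:

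- **(a)** if $\gamma>\gamma_*$, the trajectory of (6) converges exponentially to a point of $\mathcal O$;
- **(b)** if $\gamma<\gamma_*$, then $0<\limsup_{t\to\infty}|X^\top BX-I_r|\le C_0/\rho$.

Moreover, if $\gamma<\gamma_*$, then for *every* $\rho\ge0$ the initial points whose trajectories approach $\mathcal O$ form a null set.

The proof is in Appendix C.2. The following exact solution shows how a trajectory can fail.

**Example.** Let $B=I$, $r=2$ and $\gamma<\gamma_*=(\lambda_1-\lambda_2)^2<4\rho^2$. Put
$$\xi=\sqrt{\frac{\gamma_*-\gamma}{4\rho^2-\gamma}},\qquad S=\begin{pmatrix}1&\xi\\ \xi&1\end{pmatrix},\qquad \Theta=\xi\sqrt\gamma\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
$$Y_0=\frac{\lambda_1+\lambda_2}2I+\frac{\sqrt\gamma}2\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Xi=Y_0+\rho(S-I)+\frac\Theta2 .$$
Direct computation shows that $S\succ0$, that $S\Xi$ is symmetric, and that $\Xi$ has eigenvalues $\lambda_1,\lambda_2$. So $S^{1/2}\Xi S^{-1/2}$ is symmetric with these eigenvalues, and there is $V_0$ with orthonormal columns such that $AV_0=V_0S^{1/2}\Xi S^{-1/2}$.

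The matrix $X_0=V_0S^{1/2}$ satisfies $X_0^\top X_0=S$ and $AX_0=X_0\Xi$. Also $Y_0\Theta-\Theta Y_0=\gamma(S-I)$. Therefore
$$X(t)=X_0\exp(t\Theta),\qquad Y(t)=\exp(-t\Theta)\,Y_0\exp(t\Theta)$$
solves (6). The frame rotates forever inside the optimal subspace, with constant violation $\|X^\top X-I\|_2=\xi$. This periodic orbit merges with $\mathcal O$ as $\gamma\uparrow\gamma_*$.

## 4 Stochastic Primal-Dual Search for Online GEV

In the online problem, $A$ and $B$ are available only through samples.

**Assumption 3.** The symmetric random matrices $A_k,B_k,\tilde B_k$ have means $A,B,B$ and spectral norms at most a constant $\bar b$. The pairs $(A_k,B_k)$ and the matrices $\tilde B_k$, $k\ge0$, are mutually independent.

With deterministic step sizes $\eta_k>0$, the unbiased discretization of (6) is
$$\begin{aligned}\text{Primal update:}\quad X_{k+1}&=X_k+2\eta_k\big(A_kX_k-B_kX_k[Y_k+\rho(X_k^\top\tilde B_kX_k-I_r)]\big),\\ \text{Dual update:}\quad Y_{k+1}&=Y_k+\gamma\eta_k(X_k^\top\tilde B_kX_k-I_r).\end{aligned}\tag{8}$$
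Let $d_k$ be the distance from $(X_k,Y_k)$ to $\mathcal O$.

**Theorem 6.** Suppose Assumptions 2 and 3 hold.

- **(a)** Let $\gamma<\gamma_*$ and $\rho\ge0$. Suppose $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $2\bar b\,\eta_k<1$. Then $\mathbb P(d_k\to0)=0$ for almost every initial point.
- **(b)** Let $\gamma>\gamma_*$, and take $\mathcal C$ and $\rho\ge\rho_0$ as in Theorem 5. There is $a_0$ such that the following holds for almost every initial point in $\mathcal C$, every $a\ge a_0$ and every $\delta>0$. If $\eta_k=a/(k+k_0)$ with $k_0$ large enough, then $d_k\to0$ on an event $\mathcal E$ of probability at least $1-\delta$, and
$$\mathbb E\big[d_k^2\,\mathbf 1_{\mathcal E}\big]=O(1/k).$$

The proof is in Appendix D. Neither part requires the noise to excite any particular direction, so the noise-free iteration is included.

## 5 Discussion

We close with the nearest precedents and the limits of our results.

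- Chen et al. (2018) and Gao et al. (2019) replace dual ascent by a closed-form multiplier. Such a multiplier does not lag behind $X$, and Theorem 2 does not apply to it. Gao et al. report that the classical augmented Lagrangian method performs poorly under orthogonality constraints. Wang et al. (2019) give a two-variable problem, with a multiplier that varies along the solution set, on which that method diverges for every bounded penalty.
- Pehlevan et al. (2018) find local stability thresholds on the learning-rate ratio for two min-max formulations of principal subspace learning. Their thresholds also involve differences among the top eigenvalues. Other ratio thresholds assume curvature or a Polyak–Łojasiewicz condition in the maximizing variable (Fiez and Ratliff, 2021; Ha, 2026), which a Lagrangian lacks. Steady rotation along a symmetry orbit is known in physics from non-reciprocal systems (Fruchart et al., 2021).
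- Our Lyapunov function extends the exact penalty of Fletcher (1970). The cone arguments are standard in invariant manifold theory, and Appendix D uses the ODE method (Kushner and Yin, 2003).
- We do not treat $\gamma=\gamma_*$, and the constants $\rho_0$ and $k_0$ are not explicit. Theorem 6 locates the threshold for (8). It does not claim a better rate than specialized online solvers such as that of Bhatia et al. (2018).

## Appendix A. Proofs for Slow Multipliers

### A.1 A Null-Set Lemma

We use the following *cone criterion*. A closed set is null if each of its points is the vertex of a nonempty open cone that misses the set near the vertex. Indeed, such a set has no Lebesgue density point.

**Lemma 1.** Let $L$ be a matrix with spectral radius greater than $1$. There is $\ell>0$ with the following property. If $\mathcal N$ is a closed ball and $T_1,T_2,\dots$ are maps on $\mathcal N$ such that each $T_j-L$ is $\ell$-Lipschitz, then
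$$\{z\in\mathcal N:\ T_j\circ\dots\circ T_1(z)\in\mathcal N\text{ for all }j\}$$
is null.

*Proof.* Separate the eigenvalues of largest modulus from the others. This gives an invariant splitting $u=u_++u_-$, numbers $1<a<b$, and adapted norms with $\|Lu_+\|\ge b\|u_+\|$ and $\|Lu_-\|\le a\|u_-\|$. Choose $\ell$ so that $T_j-L$ has Lipschitz constant less than $(b-a)/2$ in the norm $\max(\|u_+\|,\|u_-\|)$.

Suppose the difference $u$ of two points satisfies $\|u_+\|>\|u_-\|$. Then so does the difference of their images, and $\|u_+\|$ grows by a factor of at least $(a+b)/2>1$. The two points cannot both stay in $\mathcal N$ forever, so the cone criterion applies. ∎

### A.2 Proof of Theorems 1 and 2

Let $\phi,\psi$ be continuous on $(0,\infty)$ and satisfy (5). Consider the symmetric matrix
$$M(s)=\phi(s)I+H_\rho+\psi(s)J^\top J.$$
It is positive definite for large $s$. We claim that it has a negative eigenvalue for small $s>0$.

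At a strict saddle, take $v\in\ker J$ with $v^\top Hv<0$. Then $v^\top M(s)v\to v^\top Hv$ as $s\downarrow0$.

If $\gamma<\gamma_*(x)$, take a flat direction with $|v|=1$ and $|w|^2=\gamma_*(x)$, and put
$$v_s=v+\psi(s)^{-1}J^\top(JJ^\top)^{-1}w.$$
Since $H_\rho v=-J^\top w$ and $Jv_s=w/\psi(s)$,
$$v_s^\top M(s)v_s=\phi(s)-\frac{2|w|^2}{\psi(s)}+\frac{|w|^2}{\psi(s)}+O(s^2)=\frac s\eta\Big(1-\frac{\gamma_*(x)}\gamma\Big)+o(s).$$
This is negative for small $s$, which proves the claim.

By continuity, $M(s)u=0$ for some $s>0$ and $u\ne0$. For a linear scheme, $(1+s)^k(u,\psi(s)Ju)$ solves the linearized recursion. This proves Theorem 2. For the flow, take $\phi(s)=s$ and $\psi(s)=\gamma/s$. Then $(u,\gamma Ju/s)$ is an eigenvector of the Jacobian with eigenvalue $s$.

Lemma 1 now applies to the time-one map on a small ball around each such equilibrium. The interiors of countably many of these balls cover all such equilibria. A trajectory converging to one of them stays in one of these balls from some integer time on. Flow maps are local diffeomorphisms, so the corresponding initial points form a null set. ∎

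## Appendix B. Proofs for Fast Multipliers

### B.1 Coordinates and A Priori Bounds

On $U$ define
$$G=JJ^\top,\qquad \hat y=-G^{-1}J\nabla f,\qquad D=\hat y',\qquad p=\nabla f+J^\top\hat y=\Pi\nabla f .$$
Fix $\sigma>0$ with $G\succeq\sigma I$ on $U$. Extend $H$ and $\mathcal H$ to $U$ by using the multiplier $\hat y(x)$. We have $Z=\{p=0,\ g=0\}$ and
$$p'=H+J^\top D\ \text{ on }U,\qquad \Pi p'\Pi=\mathcal H\ \text{ on }U,\qquad p'=\Pi H\ \text{ on }Z.\tag{9}$$
The last identity holds because differentiating $Jp=0$ at a zero of $p$ gives $Jp'=0$.

Replace $y$ by $e=\hat y(x)-y-\rho g(x)$. This change of variables preserves volume, and (2) becomes
$$\dot x=-p+J^\top e,\qquad \dot e=D\dot x-\gamma g-\rho Ge,\qquad\text{with}\quad \dot g=Ge.\tag{10}$$
Unless stated otherwise, constants in this appendix do not depend on $\rho$.

**Lemma 2.** There is $C_0$ such that, for large $\rho$, every trajectory from $\mathcal C$ exists for all positive time and eventually satisfies $|g|,|e|\le C_0/\rho$.

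*Proof.* In the time variable $\rho t$, system (2) is an $O(1/\rho)$ perturbation of the feasibility flow with $y$ frozen. The feasibility flow does not increase $|g|$. By compactness and continuous dependence, there is $T$ such that, for large $\rho$, all trajectories from $\mathcal C$ satisfy $|g|<\delta_0$ and $|y|\le C$ at time $T/\rho$. Restart the clock there, so that $|e(0)|\le C\rho$.

While $x\in U$, (10) gives $\frac d{dt}|e|\le C-\frac12\sigma\rho|e|$ wherever $e\neq0$. Hence
$$|e(t)|\le C\rho\exp(-\sigma\rho t/2)+C/\rho .$$
Since $\dot y=(\gamma/\rho)(\hat y-e-y)$, variation of constants gives $|y|\le C$. Consequently
$$\tfrac12\tfrac d{dt}|g|^2=g^\top G(\hat y-y-\rho g)\le C|g|-\sigma\rho|g|^2 .$$
For large $\rho$ the trajectory therefore never leaves $U$, and both bounds follow. ∎

Call a trajectory *trapped* if $|g|,|e|\le C_0/\rho$ for all $t\geq0$.

**Lemma 3.** Fix $\epsilon>0$. For large $\rho$, every trapped trajectory eventually satisfies $\operatorname{dist}(x(t),Z)\le\epsilon$.

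*Proof.* By compactness, there is $\epsilon'>0$ such that $x\in U$ and $|p|,|g|\le\epsilon'$ imply $\operatorname{dist}(x,Z)\le\epsilon$. On a trapped trajectory,
$$\dot f=-|p|^2+O(1/\rho),\qquad |\dot p|\le C_1 .$$
If $|p|>\epsilon'$ at some time, then $|p|\ge\epsilon'/2$ for the next $\epsilon'/(2C_1)$ units of time. For large $\rho$, the value of $f$ drops by at least $\beta=\epsilon'^3/(16C_1)$ during that interval.

By Sard's theorem, choose finitely many regular values of $f|_\Omega$ so that every subinterval of $[\min_Uf,\max_Uf]$ of length $\beta$ contains one. For each chosen value $c$, compactness gives a positive lower bound for $|p|$ on $\{f=c,\ |g|\le C_0/\rho\}$, uniform in large $\rho$. Thus $\dot f<0$ there, and the trajectory attains $c$ at most once. Every drop of size $\beta$ attains a chosen value. Hence $|p|\le\epsilon'$ eventually. ∎

### B.2 A Lyapunov Function

Put $R^2=|p|^2+|g|^2+|e|^2$.

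**Lemma 4.** Let $Z'\subset Z$ be compact, with $\gamma>\gamma_*(x)$ on $Z'$. There are $\epsilon,\kappa,c>0$ such that, for large $\rho$, the function
$$V=f+\hat y^\top g+g^\top e+\frac\rho2|g|^2+\frac{|e|^2}{2\sqrt\rho}+\frac\kappa2\,p^\top\mathcal Hp$$
satisfies $\dot V\le-cR^2$ whenever $\operatorname{dist}(x,Z')\le\epsilon$.

*Proof.* We first find $\theta\in(0,1)$, $\kappa$ and $\epsilon$ such that
$$|Dv|^2\le\theta^2\gamma\big(|v|^2+\kappa|\mathcal Hv|^2\big)\quad\text{for } v\in\ker J(x),\ \operatorname{dist}(x,Z')\le\epsilon.\tag{11}$$
If there were none, (11) would fail along sequences $\theta_j\to1$, $\kappa_j\to\infty$, $x_j\to x\in Z'$ and unit vectors $v_j\to v$. Since $D$ is bounded, the limit satisfies $Jv=0$, $\mathcal Hv=0$ and $|Dv|^2\ge\gamma$. By (9),
$$Hv+J^\top Dv=\Pi Hv=\mathcal Hv=0.$$
So $(v,Dv)$ is a flat direction and $\gamma_*(x)\ge\gamma$, a contradiction.

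Next, (9), (10) and $Jp=0$ give
$$\begin{aligned}
\tfrac d{dt}(f+\hat y^\top g)&=-|p|^2+g^\top D\dot x,\\
\tfrac d{dt}\big(g^\top e+\tfrac\rho2|g|^2\big)&=e^\top Ge+g^\top D\dot x-\gamma|g|^2,\\
\tfrac d{dt}\,\tfrac{|e|^2}{2\sqrt\rho}&\le-\sigma\sqrt\rho\,|e|^2+C|e|R,\\
\tfrac d{dt}\,\tfrac12p^\top\mathcal Hp&\le-|\mathcal Hp|^2+C|p||e|+C|p|^3 .
\end{aligned}$$
Combining these, with $C$ now depending on $\kappa$,
$$\dot V\le-|p|^2-\kappa|\mathcal Hp|^2-\gamma|g|^2-2g^\top Dp-\sigma\sqrt\rho\,|e|^2+C|e|R+C|p|^3 .$$
Since $p\in\ker J$, inequality (11) yields
$$2|g^\top Dp|\le\theta\big(\gamma|g|^2+|p|^2+\kappa|\mathcal Hp|^2\big).$$
Shrink $\epsilon$ so that $C|p|\le(1-\theta)/2$. Then
$$\dot V\le-\tfrac{1-\theta}2\big(|p|^2+\gamma|g|^2\big)-\sigma\sqrt\rho\,|e|^2+C|e|R .$$
For large $\rho$, Young's inequality absorbs the last term. ∎

In the Morse–Bott case, $\mathcal H$ has constant rank on each component of $Z$, and hence a constant number of negative eigenvalues. So a component consists entirely of strict saddles or entirely of second-order points. Also $f$ is constant on each component.

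**Lemma 5.** Suppose (1) is Morse–Bott, and let $Z'$ be a component of second-order points on which $\gamma>\gamma_*(x)$. Put $W=V-f(Z')$. For each large $\rho$ there is a neighborhood of $Z'\times\{0\}$ on which
$$W\asymp\operatorname{dist}\big((x,e),Z'\times\{0\}\big)^2,\qquad \dot W\le-\alpha W .$$
Here the neighborhood, $\alpha>0$ and the implied constants may depend on $\rho$.

*Proof.* The function $W$ and its gradient vanish on $Z'\times\{0\}$, which gives the upper bound.

For the lower bound, consider $f+\hat y^\top g+\frac\rho4|g|^2$. On $Z'$ its gradient vanishes and its Hessian is $H+D^\top J+J^\top D+\frac\rho2J^\top J$. On $\ker J\cap(T_xZ)^\perp$ this form agrees with $\mathcal H$ and is positive definite. By compactness, for large $\rho$ it is positive definite on all of $(T_xZ)^\perp$, for every $x\in Z'$. So this function exceeds $f(Z')$ by at least $c\operatorname{dist}(x,Z')^2$ near $Z'$. For $\rho\ge16$, the remaining terms of $V$ satisfy
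$$g^\top e+\frac\rho4|g|^2+\frac{|e|^2}{2\sqrt\rho}\ge\frac{|e|^2}{4\sqrt\rho},\qquad p^\top\mathcal Hp\ge-C\operatorname{dist}(x,Z')^3 .$$
This proves the lower bound.

By (9), the derivative of $(x,e)\mapsto(p,g,e)$ on $Z'\times\{0\}$ has kernel $T_xZ\times\{0\}$. So $R$ is also comparable to the distance, and Lemma 4 gives $\dot W\le-\alpha W$. ∎

### B.3 Escaping from Saddles

A trajectory could circulate near a manifold of saddles without converging. Theorem 1 does not exclude this, so we need a separate argument.

**Lemma 6.** Suppose (1) is Morse–Bott, $Z'$ is a component of strict saddles, and $\gamma>0$ is arbitrary. There is $\epsilon>0$ such that, for large $\rho$, the initial points of trapped trajectories with $\operatorname{dist}(x(t),Z')\le\epsilon$ for all $t\ge0$ form a null set $\mathcal W$.

*Proof.* Choose $h>0$ so that all negative eigenvalues of $\mathcal H$ on $Z'$ are at most $-2h$. Near $Z'$, the spectral projector $P$ of $\mathcal H$ for $(-\infty,-h)$ is smooth and nonzero, and $\Pi P=P$. Put
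$$N=P-(\Pi-P)-K(I-\Pi).$$
On $Z'$ we have $p'=\mathcal H+\Pi H(I-\Pi)$. Writing $v^\perp=(I-\Pi)v$, we obtain there
$$\begin{aligned}-2v^\top Np'v-2h\,v^\top Nv&\ge 2h|\Pi v|^2+2hK|v^\perp|^2-2\|H\|_2|\Pi v||v^\perp|\\&\ge h|v|^2,\end{aligned}\tag{12}$$
once $K$ is fixed large enough.

Let $\delta>0$ be small and put $\epsilon=\delta^2$. Take two trajectories $(x,e)$ and $(\tilde x,\tilde e)$ starting in $\mathcal W$, and set
$$v=\tilde x-x,\qquad u=\tilde e-e,\qquad Q=v^\top N(x)v-|u|^2 .$$
At each time, let $\bar x\in Z'$ be a nearest point to $x$. While $|v|\le\delta$, we have $p(\tilde x)-p(x)=p'(\bar x)v+O(\delta|v|)$. Since $\rho|e|,\rho|\tilde e|\le C_0$, equation (10) gives
$$\dot v=-p'(\bar x)v+O\big((\delta+\rho^{-1})|v|+|u|\big),\qquad \dot u=-\rho G(x)u+O(|v|+|u|).$$
Moreover $N(x)=N(\bar x)+O(\delta)$ and $\frac d{dt}N(x)=O(\delta+\rho^{-1})$. By (12),
$$\dot Q-2hQ\ge(h-C\delta-C\rho^{-1})|v|^2-C|v||u|+(2\sigma\rho-C)|u|^2\ge0$$
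for small $\delta$ and large $\rho$.

Suppose $Q(0)>0$ and $|v(0)|<\delta$. Then $Q$ grows exponentially while $|v|\le\delta$. As $Q\le|v|^2$, there is a first time at which $|v|=\delta$, and $Q>0$ at that time. Hence $v^\top N(\bar x)v\ge-C\delta^3$. Also $|p(x)|,|p(\tilde x)|\le C\delta^2$, so $|p'(\bar x)v|\le C\delta^2$. Now (12) gives $h\delta^2\le C\delta^3$, which is false for small $\delta$.

Thus, near each of its points, the closed set $\mathcal W$ misses the open cone $\{Q>0\}$ based at that point. The cone criterion shows that $\mathcal W$ is null. ∎

### B.4 Proof of Theorem 3

(a) Apply Lemma 4 with $Z'=Z$. By Lemmas 2 and 3, every trajectory from $\mathcal C$ is bounded and eventually satisfies $\dot V\le-cR^2$. So $R^2$ is integrable at infinity. It is also Lipschitz in time, and hence $R\to0$.

(b) Choose $\epsilon$ smaller than half the distance between any two components of $Z$, and small enough for Lemmas 4 and 6. By Lemmas 2 and 3, every trajectory from $\mathcal C$ is eventually trapped and within $\epsilon$ of a single component $Z'$. Apply Lemma 6 at each integer time. It shows that $Z'$ consists of second-order points, except for a null set of initial points.

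As in (a), we get $R\to0$. Lemma 5 then shows that the distance to $Z'\times\{0\}$ decays exponentially. The speed of the trajectory is at most a constant times this distance, so the trajectory converges exponentially to a point. ∎

## Appendix C. Proofs for GEV

### C.1 Proof of Theorem 4

Here $J\Delta=X^\top B\Delta+\Delta^\top BX$ and $J^\top Y=2BXY$. If $|g|\le1/2$, then $X$ is bounded and has rank $r$, so $J^\top$ is injective. This gives Assumption 1.

*Equilibria.* An equilibrium satisfies $AX=BXY$. After a rotation we may assume $Y=\operatorname{diag}(\nu_1,\dots,\nu_r)$. Complete $X$ to a $B$-orthonormal eigenbasis $[X,X_\perp]$, with remaining eigenvalues $Y_\perp=\operatorname{diag}(\nu_{r+1},\dots,\nu_d)$. The space $\ker J$ consists of the matrices $\Delta=X\Theta+X_\perp E$ with $\Theta$ skew-symmetric. For these,
$$H\Delta=2(B\Delta Y-A\Delta)=2BX(\Theta Y-Y\Theta)+2BX_\perp(EY-Y_\perp E).\tag{13}$$
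Since $\Theta Y-Y\Theta$ is symmetric, it is orthogonal to $\Theta$. Therefore
$$\langle\Delta,H\Delta\rangle=2\sum_{j\le r<i}(\nu_j-\nu_i)E_{ij}^2 .$$
This form is positive semidefinite exactly when $\nu_1,\dots,\nu_r$ are the top $r$ eigenvalues, that is, on $\mathcal O$. Its null space consists of those $\Delta$ with $E_{ij}=0$ whenever $\nu_i\neq\nu_j$.

*Morse–Bott property.* Let $\Gamma$ be the product of the $B$-orthogonal groups of the eigenspaces of $B^{-1}A$. The columns of a KKT point span an invariant subspace. Up to $\Gamma$, this subspace is determined by the dimensions of its intersections with the eigenspaces. So $Z$ is a finite union of orbits of the compact group $\Gamma\times O(r)$, and these are compact submanifolds.

The group $O(r)$ supplies the tangent vectors $X\Theta$. Rotations of two basis vectors with $\nu_i=\nu_j$ supply the rest of the null space. Conversely, tangent vectors of $Z$ are annihilated by $J$ and $p'$, and hence by $\mathcal H$.

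*Critical ratio.* At $(X_*,\Lambda)$, the eigengap and (13) show that the flat directions are exactly the pairs $(X_*\Theta,\Lambda\Theta-\Theta\Lambda)$. This gives (7). The value is constant on $\mathcal O$ because $O(r)$ acts by isometries. The bounds follow from
$$\frac{|\Theta|^2}{\mu_{\max}}\le|X_*\Theta|^2\le\frac{|\Theta|^2}{\mu_{\min}},\qquad \max_{\Theta}\frac{|\Lambda\Theta-\Theta\Lambda|}{|\Theta|}=\lambda_1-\lambda_r\quad(r\ge2).$$

*The set $\mathcal B$.* Put $S=X^\top BX$. The feasibility flow is
$$\dot X=2BX(I-S)=2(B-BXX^\top B)X.$$
The second expression shows that it preserves rank. It is the gradient flow of $|g|^2/2$, so trajectories are bounded and $S^2=S$ at all limit points.

Suppose $X$ has rank $r$ and $|g|\not\to0$. Then $I-S$ approaches the set of nonzero orthogonal projectors. We have
$$\tfrac d{dt}\log\det(X^\top X)=4\operatorname{tr}\big(S^{1/2}(X^\top X)^{-1}S^{1/2}(I-S)\big),$$
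and the eigenvalues of $S^{1/2}(X^\top X)^{-1}S^{1/2}$ lie in $[\mu_{\min},\mu_{\max}]$. The right side thus has lower limit at least $4\mu_{\min}$, which contradicts boundedness. ∎

### C.2 Proof of Theorem 5

Part (a) follows from Theorems 3(b) and 4. From now on let $\gamma<\gamma_*$.

We prove the last assertion first. The group $O(r)$ acts freely on the pairs with $\operatorname{rank}X=r$. So the quotient is a manifold, the quotient map $\pi$ is a submersion, and $\pi(\mathcal O)$ is a point. The time-one map $T$ of (6) is equivariant and induces a map $\bar T$ fixing this point. Let $L$ be the derivative of $\bar T$ there, in a chart.

By Theorem 1, $T'$ has an eigenvalue greater than $1$ on $\mathcal O$. Its eigenvector is not tangent to $\mathcal O$, because $T$ fixes $\mathcal O$ pointwise. So $L$ has the same eigenvalue, and Lemma 1 applies to $\bar T$ on a small ball around $\pi(\mathcal O)$. A trajectory that approaches $\mathcal O$ projects into this ball from some integer time on. Preimages of null sets under $\pi$ and under flow maps are null, which proves the assertion.

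For (b), the upper bound is Lemma 2. By Lemmas 3 and 6, almost every trajectory eventually has $X(t)$ in a small closed neighborhood of the global optima that contains no other KKT point. Suppose $g\to0$ along such a trajectory. Its $\omega$-limit set is compact and invariant, and $g=0$ on it. By (10), also $e=0$ and $\dot x=-p$ on it.

The limit set thus consists of complete trajectories of the gradient flow of $f|_\Omega$ inside that neighborhood. The backward limit points of each are KKT points, and hence global optima. Since $f$ is nonincreasing, each such trajectory consists of global optima. So the original trajectory approaches $\mathcal O$, and this happens only on a null set. ∎

## Appendix D. Proofs for Online GEV

Write (8) as $z_{k+1}=z_k+\eta_kF_k(z_k)$. The $F_k$ are independent, equivariant polynomial maps of degree at most three, with uniformly bounded coefficients. Their mean is the vector field $F$ of (6). Let $\varphi_t$ be the flow of $F$, and measure polynomials by any norm $\|\cdot\|$ on their coefficients.

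### D.1 Approximation by the Flow

**Lemma 7.** Let $\mathcal N$ be a compact set on which $\varphi_t$ is defined for $0\le t\le\tau$. For a block of indices $i\le k<j$, put $\Sigma_l=\sum_{k=i}^{l-1}\eta_k(F_k-F)$. Suppose that
$$\sum_{k=i}^{j-1}\eta_k\to\tau,\qquad\max_{i\le k<j}\eta_k\to0,\qquad\max_{i\le l\le j}\|\Sigma_l\|\to0.$$
Then the map $z_i\mapsto z_j$ and its derivative converge to $\varphi_\tau$ and $\varphi_\tau'$, uniformly on $\mathcal N$.

*Proof.* Fix a ball whose interior contains the trajectories from $\mathcal N$ up to time $\tau$. While the iterates lie in this ball, $\sum|z_{k+1}-z_k|=O(1)$. Summation by parts gives
$$\sum_{k=i}^{l-1}\eta_k(F_k-F)(z_k)=\Sigma_l(z_l)-\sum_{k=i}^{l-1}\big[\Sigma_{k+1}(z_{k+1})-\Sigma_{k+1}(z_k)\big]=O\big(\max_l\|\Sigma_l\|\big).$$
The iterates therefore follow Euler's method for $F$ with vanishing cumulative error. By the discrete Grönwall inequality, they converge uniformly to the flow and stay in the ball. The same argument for the polynomial fields $(z,v)\mapsto(F_k(z),F_k'(z)v)$ gives convergence of the derivatives. ∎

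### D.2 Proof of Theorem 6

(a) Since $\sum\eta_k^2<\infty$, the series $\sum\eta_k(F_k-F)$ converges almost surely. Fix a realization for which it does. Cut the indices into consecutive blocks whose step sizes have sums tending to $1$.

By Lemma 7, the block maps converge to $\varphi_1$ in $C^1$ near $\mathcal O$. They are equivariant, so they induce maps $\bar T_j$ that converge in $C^1$ to the map $\bar T$ of Appendix C.2. On a small ball, $\bar T_j-L$ is therefore $\ell$-Lipschitz for all large $j$. By Lemma 1, for each large $j$, the states at the start of block $j$ that project into this ball at the start of every block from then on form a null set.

At $(X,Y)=(0,\rho I_r)$, the derivative of $z\mapsto z+\eta_kF_k(z)$ acts as $I+2\eta_kA_k$ on $X$ and as the identity on $Y$. It is invertible because $2\bar b\,\eta_k<1$. The Jacobian determinant of each step is thus a nonzero polynomial, so preimages of null sets are null.

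Hence, for almost every realization, the initial points with $d_k\to0$ form a null set. Fubini's theorem gives (a).

(b) Apply Lemma 5 to the components of $\mathcal O$. There are $\epsilon,c,\alpha>0$ and a smooth function $W$, vanishing on $\mathcal O$, such that
$$W\ge c\operatorname{dist}(\cdot,\mathcal O)^2,\qquad \langle\nabla W,F\rangle\le-\alpha W$$
within distance $2\epsilon$ of $\mathcal O$. Put $a_0=2/\alpha$. For large $k_0$, Taylor's formula gives
$$\mathbb E[W(z_{k+1})\mid z_0,\dots,z_k]\le(1-\alpha\eta_k)W(z_k)+C\eta_k^2\quad\text{when }d_k\le\epsilon.\tag{14}$$

By Theorem 5(a), for almost every $z_0\in\mathcal C$ there is $\tau$ such that $\varphi_\tau(z_0)$ lies in the open set
$$\mathcal U=\{\operatorname{dist}(\cdot,\mathcal O)<\epsilon,\ W<c\epsilon^2\delta/4\}.$$
Let $i$ be the first index with $\sum_{k<i}\eta_k\ge\tau$. As $k_0\to\infty$, we have $\sum_k\eta_k^2\to0$. Kolmogorov's maximal inequality and Lemma 7 then give $\mathbb P(z_i\in\mathcal U)\ge1-\delta/2$ for large $k_0$.

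Start from $z_i\in\mathcal U$ and stop when $d_k$ first exceeds $\epsilon$. By (14), the stopped process $W(z_k)+C\sum_{l\ge k}\eta_l^2$ is a nonnegative supermartingale. It is at least $c\epsilon^2$ when stopped. So the probability of ever stopping is at most
$$\frac\delta4+\frac{C\sum_l\eta_l^2}{c\epsilon^2}\le\frac\delta2$$
for large $k_0$.

Let $\mathcal E_k$ be the event that $z_i\in\mathcal U$ and $d_l\le\epsilon$ for $i\le l\le k$. Then $\mathcal E=\bigcap_k\mathcal E_k$ has probability at least $1-\delta$. By (14), the numbers $u_k=\mathbb E[W(z_k)\mathbf 1_{\mathcal E_k}]$ satisfy
$$u_{k+1}\le\Big(1-\frac2{k+k_0}\Big)u_k+\frac{Ca^2}{(k+k_0)^2}.$$
Induction gives $u_k\le\max\{Ca^2,(i+k_0)u_i\}/(k+k_0)$, which proves the rate. Finally, the supermartingale converges almost surely, and $u_k\to0$ forces its limit to vanish on $\mathcal E$. So $d_k\to0$ on $\mathcal E$, after removing an event of probability zero. ∎
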